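\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\qedbox}{\hfill \ensuremath{\Box}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{The sharp constant for finding all defectives in density-based group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent In density-based group testing a test $Q$ is positive if at least $\alpha|Q|$ of its elements are defective. Put $a=\lfloor 1/\alpha\rfloor$. Gerbner, Keszegh, P\'alv\"olgyi, and Wiener showed that for large $n$, finding all $k$ defectives among $n$ elements takes $n/a+k\log a$ adaptive tests, up to an error of $2^{O(k^2)}$. We prove that for every $\alpha$ and every $k\le(1-2^{-1/a})n$, at least
\[
\frac na+k\log\frac1{2^{1/a}-1}-5\log k-6
\]
tests are needed in the worst case, and that $O(\sqrt k\log^{3/2}2k)$ additional tests suffice. It follows that the best possible additive term in their upper bound is $(0.5287\ldots+o(1))k$. For fixed $\alpha$ we reach the same precision for all $1\le k<n$. In particular, if $\alpha\le 1/2$ is fixed and $k/n\to\kappa\in(0,1)$, then the information theoretic bound is asymptotically attained exactly when $1-2^{-1/a}\le\kappa\le1/2$.
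\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's proposal to screen blood samples in pools \cite{dorfman}. In the classical model an unknown subset of $[n]=\{1,\dots,n\}$ is defective, the other elements are good, and a test tells us whether a chosen set contains a defective.

A few defectives may go unnoticed in a large pool. To describe this, Gerbner, Keszegh, P\'alv\"olgyi, and Wiener \cite{gkpw} introduced density-based group testing. Here a number $0<\alpha<1$ is given, and the question $Q\subseteq[n]$ is answered {\sc yes} exactly when $Q$ contains at least $\alpha|Q|$ defectives.

\begin{definition}
For $1\le m\le k\le n$, let $g(n,k,\alpha,m)$ be the worst-case number of questions of the best deterministic adaptive algorithm that finds $m$ defectives in $[n]$, given that there are at least $k$. Let $g^*(n,k,\alpha)$ be the corresponding number for finding all the defectives, given that there are exactly $k$.
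\end{definition}

Clearly $g^*(n,k,\alpha)\le g(n,k,\alpha,k)$. We prove our lower bounds for $g^*$ and our upper bounds for $g$. Let
\[
a=\left\lfloor\frac1\alpha\right\rfloor,\qquad b=\left\lceil\frac1{1-\alpha}\right\rceil-1,\qquad p=1-2^{-1/a},\qquad p'=2^{-1/b}.
\]
A nonempty question of size at most $a$ is a classical test. For a question of size at most $b$, the answer {\sc yes} means that all its elements are defective. We often use the elementary inequalities $\frac1{2a}\le p\le\frac1{a+1}$. We write $\log$ for the logarithm to base 2, $H$ for the binary entropy function and $\Bin(s,\rho)$ for a binomial random variable, and we put $\eta(x)=\sqrt x\log^{3/2}(2x)$.

The main theorem of \cite{gkpw} says that, once $n/a$ is large enough in terms of $k$,
\begin{equation}\label{old}
\frac na+m\log a-c_1(k)\le g(n,k,\alpha,m)\le\frac na+m\log a+c_2(k).
\end{equation}
The upper bound holds for every $n$. The proofs give $c_1(k)=2k^2(2^{2k^2}-1)+k$ and $c_2(k)=2k+1$. In this paper we find out how far (\ref{old}) can be improved when $m=k$. We show that for $k\le pn$, uniformly in $n$ and $\alpha$,
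\[
g(n,k,\alpha,k)=\frac na+k\log\frac1{2^{1/a}-1}+O(\eta(k)),
\]
and the error of the lower bound is only $5\log k+6$. Since the error is sublinear in $k$, the formula also gives the leading constant when $\alpha$ is fixed and $k$ is proportional to $n$. There even an error of order $k$ would be comparable to the cost of testing every element separately.

For fixed $\alpha$ we cover all $1\le k<n$. If $k/n\to\kappa\in(0,1)$, then the information theoretic bound $\log\binom nk$ is asymptotically attained if and only if $p\le\kappa\le p'$. As a consequence, density tests can be better than classical ones by a constant factor even when the defectives are in the minority. This refutes the suggestion in \cite{gkpw} that a smaller $\alpha$ is better for every $m$.

Several related models have been studied. Ahlswede, Deppe, and Lebedev \cite{adl} considered the search for $m$ of the defectives under various test functions and gave optimal strategies for $m=1$. Benevides, Gerbner, Palmer, and Vu \cite[Theorem 17]{bgpv} showed that the number of classical tests of size at most $a$ needed to identify at most $k$ defectives is between $\lceil n/a\rceil-2+\log\binom{a+1}k$ and $\lceil n/a\rceil-2+k\lceil1+\log a\rceil$. Such tests are density tests with $\alpha=1/a$ (for $a\ge2$), so our lower bound holds in that model too, and for $k\le\min(a,pn)$ it gains $k\log k-O(k)$. Tran, McMorrow, and Scarlett \cite{tms} showed that tests with freely chosen thresholds attain the information theoretic bound asymptotically. Their result is non-adaptive, allows a small error probability and concerns $k=\Theta(n^\theta)$ with $0<\theta<1$. We need an adaptive worst-case statement with a small additive error, which is Lemma \ref{split} below.

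Section \ref{seclower} contains the lower bound and Section \ref{secupper} the algorithm. We combine them in Section \ref{secmain} and treat fixed $\alpha$ in Section \ref{secfixed}. The last section lists some open problems.

\section{A lower bound}\label{seclower}

For $0<\rho<1$ let
\[
\Phi(\rho)=k\log\frac1\rho+(n-k)\log\frac1{1-\rho},\qquad\mbox{so that}\qquad \Phi(p)=\frac na+k\log\frac1{2^{1/a}-1}.
\]

\begin{theorem}\label{lower}
If $1\le k\le pn$, then $g^*(n,k,\alpha)\ge\Phi(p)-5\log k-6$.
\end{theorem}

Let $X\subseteq[n]$ contain each element independently with probability $p$, and let $\mu$ be the distribution of $X$. Every $k$-set has measure $2^{-\Phi(p)}$. For a question $Q$ let $\mathcal N(Q)$ be the family of sets having fewer than $\alpha|Q|$ elements in $Q$. It is a down-set, that is, it is closed under taking subsets. For a family $\F$ we denote by $\F_k$, $\F_{\ge k}$ and $\F_{<k}$ its members of size exactly $k$, at least $k$ and less than $k$.

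The adversary always answers {\sc no}. We will see that after $i$ answers the remaining sets have measure at least $2^{-i}$. The difficulty is that the algorithm only has to distinguish sets of size exactly $k$, and these may carry very little of the measure. As questions are asked the measure moves towards smaller sets, and we show that it cannot jump over size $k$. The proof uses two lemmas.

\begin{lemma}\label{half}
For every nonempty $Q$ we have $\mu(\mathcal N(Q))\ge1/2$.
\end{lemma}

\begin{proof}
Let $t=\lceil\alpha|Q|\rceil$. As $\alpha>1/(a+1)$, we have $|Q|\le t(a+1)-1$. So it is enough to show that
\[
\Pr\bigl(\Bin(t(a+1)-1,p)\ge t\bigr)=\frac{\int_0^px^{t-1}(1-x)^{ta-1}\,dx}{\int_0^1x^{t-1}(1-x)^{ta-1}\,dx}
\]
is at most $1/2$. Put $\varphi(x)=\frac{x(1-x)^a}{p(1-p)^a}$ and $d\nu=\frac{dx}{x(1-x)}$. We have to prove that
\[
\Delta_t=\int_0^p\varphi^t\,d\nu-\int_p^1\varphi^t\,d\nu\le0 .
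\]
Since $(1-p)^a=1/2$, we have $\Delta_1=0$. We show that $\Delta_t$ is non-increasing in $t$.

Let $c=1/(a+1)$, so $p\le c\le1/2$. We have
\[
\frac{\varphi'(x)}{\varphi(x)}=\frac{(a+1)(c-x)}{x(1-x)},
\]
hence $\varphi$ increases on $[0,c]$ and decreases on $[c,1]$. For $0<z<c$ the denominator $x(1-x)$ is at least as large at $c+z$ as at $c-z$, so integration gives $\varphi(c+z)\ge\varphi(c-z)$. Therefore for $0<y<1$ the two solutions $x_1(y)<c<x_2(y)$ of $\varphi(x)=y$ satisfy $c-x_1(y)\le x_2(y)-c$. Let $\bar p\ge c$ be the point with $\varphi(\bar p)=1$. Substituting $y=\varphi(x)$ on $[0,p]$ and on $[\bar p,1]$ we get
\[
\Delta_t=\int_0^1\frac{y^{t-1}}{a+1}\left(\frac1{c-x_1(y)}-\frac1{x_2(y)-c}\right)dy-\int_p^{\bar p}\varphi^t\,d\nu .
\]
The bracket is non-negative, so the first integral is non-increasing in $t$. The second is non-decreasing, because $\varphi\ge1$ on $[p,\bar p]$.
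\qedbox\end{proof}

Harris' inequality \cite{harris} states that $\mu(\mathcal A\cap\mathcal B)\ge\mu(\mathcal A)\mu(\mathcal B)$ for any two down-sets. (For a use of it in non-adaptive group testing see Aldridge \cite{aldridge}.) So a {\sc no} answer keeps at least half of the measure of a down-set. The next lemma says that this remains true if the sets of size less than $k$ are discarded, apart from a term that involves only the $k$-sets.

\begin{lemma}\label{boundary}
If $\F$ is a down-set and $Q$ is nonempty, then
\[
\mu(\F_{\ge k})\le2\mu(\F_{\ge k}\cap\mathcal N(Q))+(k+1)\mu(\F_k).
\]
\end{lemma}

\begin{proof}
We prove the inequality conditionally on $X\setminus Q=Z$, for every $Z$. Let $s=|Q|$, $t=\lceil\alpha s\rceil$, $r=k-|Z|$, $Y=|X\cap Q|$ and $\pi_j=\Pr(Y=j)$. Let $f_j$ be the proportion of those $j$-subsets of $Q$ whose union with $Z$ is in $\F$, and put $f_j=0$ for $j\notin[0,s]$. Since $\F$ is a down-set, $f_0\ge f_1\ge\dots\ge f_s$. We have to show that
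\[
E=\sum_{j\ge\max(r,t)}\pi_jf_j-\sum_{r\le j<t}\pi_jf_j\le(k+1)\pi_rf_r .
\]
By monotonicity,
\[
E\le f_{\max(r,t)}\Bigl(\Pr(Y\ge\max(r,t))-\Pr(r\le Y<t)\Bigr).
\]
The bracket is at most $\Pr(Y\ge r)$. It is also at most $\Pr(Y<r)$, because $\Pr(Y\ge t)\le\Pr(Y<t)$ by Lemma \ref{half}. In particular $E\le0$ unless $1\le r\le s$. In that case $f_{\max(r,t)}\le f_r$ and $r\le k$, so it suffices to show that one of these two probabilities is at most $(r+1)\pi_r$.

The numbers $j\pi_j/\pi_{j-1}=(s-j+1)p/(1-p)$ decrease with $j$. If $\pi_r\ge\pi_{r-1}$, then $\pi_0\le\dots\le\pi_r$, so $\Pr(Y<r)\le r\pi_r$. Otherwise $\pi_j\le\frac r{r+1}\pi_{j-1}$ for all $j>r$, so $\Pr(Y\ge r)\le(r+1)\pi_r$.
\qedbox\end{proof}

\begin{proof}[of Theorem \ref{lower}]
Take an algorithm that identifies every $k$-set with at most $q$ questions, and put $\varepsilon=2^{q-\Phi(p)}$. It is enough to prove $\varepsilon\ge1/(48k^5)$, so we may suppose $\varepsilon\le1/(12k)$. We may also suppose that all questions are nonempty and have size at most $k/\alpha\le2ka$, as the answer to any other question is known in advance.

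We answer {\sc no} until at most one $k$-set is consistent with the answers. Let $Q_1,\dots,Q_{q'}$ be the questions asked, where $q'\le q$. For $i>q'$ let $Q_i$ be a singleton contained in the remaining $k$-set, or any singleton if no $k$-set remains. Let $\F^i=\mathcal N(Q_1)\cap\dots\cap\mathcal N(Q_i)$, with $\F^0=2^{[n]}$. For $i\le q'$ the members of $\F^i_k$ are distinguished by at most $q-i$ further answers, and for $i>q'$ there are none. Hence $|\F^i_k|\le2^{q-i}$, that is,
\begin{equation}\label{level}
2^i\mu(\F_k^i)\le\varepsilon\qquad\mbox{for all }i\ge0 .
\end{equation}
Let $W_i=2^i\mu(\F^i_{\ge k})$. By Lemma \ref{boundary} and (\ref{level}),
\begin{equation}\label{slow}
W_i\le W_{i+1}+(k+1)\varepsilon .
\end{equation}
We show that $W_i$ has to drop considerably within $5k^4$ steps. Put
\[
x=\left\lceil\frac kp\right\rceil,\qquad i_0=\max\left(0,\left\lfloor\frac na\right\rfloor-5k^4\right),\qquad i_1=\left\lfloor\frac{n-x}a\right\rfloor .
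\]
We have $x\le n$ and $x\le2ak$, so $i_0\le i_1\le i_0+5k^4$.

\begin{clm}\label{start}
$W_{i_0}\ge1/3$.
\end{clm}

\begin{proof}
If the mean of a binomial distribution is an integer, then it is also a median \cite{kb}. Thus $W_0=\Pr(\Bin(n,p)\ge k)\ge\Pr(\Bin(n,k/n)\ge k)\ge1/2$.

Suppose now $i_0>0$ and let $\F=\F^{i_0}$. As in the proof of \cite[Theorem 5]{gkpw}, we treat the questions of size at most $a$ (small) and the others (big) separately. Let $\ell$ of the first $i_0$ questions be big, and let $R$ be the set of elements not covered by the $i_0-\ell$ small ones. Then $|R|\ge(5k^4+\ell)a$. Every member of $\F$ is a subset of $R$. Conversely, a subset of $R$ is in $\F$ if it meets each of the $\ell$ big questions in at most one element. A random $k$-subset of $R$ violates this with probability at most
\[
\ell\binom k2\left(\frac{2ka}{|R|}\right)^2\le\frac{2k^4\ell}{(5k^4+\ell)^2}\le\frac1{10}.
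\]
Let $w_j=\binom{|R|}jp^j(1-p)^{n-j}$. For $1\le j\le k$ we have $w_j/w_{j-1}\ge p(|R|-k)/k\ge2$. Therefore $\mu(\F_{<k})\le\sum_{j<k}w_j\le w_k\le2\mu(\F_k)$, and so $\mu(\F_{\ge k})\ge\mu(\F)/3$. Finally, $\mu(\F)\ge2^{-i_0}$ by Lemma \ref{half} and Harris' inequality.
\qedbox\end{proof}

\begin{clm}\label{end}
$W_{i_1}\le6k\varepsilon$.
\end{clm}

\begin{proof}
Let $\beta=\Pr(\Bin(x,p)=k)$. Since $k\le xp<k+p$ and $p\le1/2$, the number $k$ is a most likely value of $\Bin(x,p)$. By Markov's inequality $\Pr(\Bin(x,p)\le2k)\ge1/2$, hence $\beta\ge\frac1{2(2k+1)}\ge\frac1{6k}$.

Let $\F=\F^{i_1}$, $\theta=|\F_k|/\binom xk$ and $\gamma=2^{i_1}(1-p)^{n-x}$. Then $1/2\le\gamma\le1$, and (\ref{level}) says that $\theta\beta\gamma\le\varepsilon$. So $\theta\gamma\le6k\varepsilon$ and $\theta\le12k\varepsilon\le1$.

We use Lov\'asz's form of the Kruskal--Katona theorem \cite[Problem 13.31]{lovasz}: if a down-set has $\binom yj$ members of size $j$, where $y\ge j$ is real, then it has at least $\binom yk$ members of size $k$ for every $k\le j$. If $j\ge k$ and $\F_j\ne\emptyset$, write $|\F_j|=\binom yj$ with $y\ge j$. Then $\binom yk\le\theta\binom xk$, hence $y\le x$ and
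\[
\binom yj\Big/\binom xj\le\binom yk\Big/\binom xk\le\theta .
\]
Thus $|\F_j|\le\theta\binom xj$ for all $j\ge k$, and
\[
W_{i_1}\le2^{i_1}\theta\sum_j\binom xjp^j(1-p)^{n-j}=\theta\gamma\le6k\varepsilon .
\]
\qedbox\end{proof}

By (\ref{slow}) and Claims \ref{start} and \ref{end},
\[
\frac13\le6k\varepsilon+5k^4(k+1)\varepsilon\le16k^5\varepsilon ,
\]
which completes the proof of the theorem.
\qedbox\end{proof}

\section{An upper bound}\label{secupper}

In this section we prove the following.

\begin{theorem}\label{upper}
Let $K\ge2$ be an integer, and suppose that $p\le\rho\le p'$, $a\rho\le K$ and $b\le K$. Then for all $1\le m\le k\le n$,
\[
g(n,k,\alpha,m)\le m\log\frac1\rho+(n-k)\log\frac1{1-\rho}+O_K(\eta(m)),
\]
where the implied constant depends only on $K$.
\end{theorem}

Elements that are already classified can be added to a question in order to shift its threshold. This device is familiar from threshold group testing \cite{damaschke}. We use it in the following form.

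\begin{lemma}\label{pad}
Let $B$ be a positive integer and $C\ge2(b+2)$. Suppose that we know at least $CB$ defectives and at least $CBa$ good elements outside a set $Q$ of size at most $Ba$. Then for each $1\le t\le B$, one question decides whether $Q$ contains at least $t$ defectives.
\end{lemma}

\begin{proof}
Add $u=\lceil\alpha|Q|/(1-\alpha)\rceil\le B(b+1)$ known defectives and $v$ known good elements to $Q$. The threshold of the new set is $\lceil\alpha(|Q|+u+v)\rceil$. It is at most $u$ for $v=0$, it is at least $t+u$ for $v=(t+u)(a+1)\le CBa$, and it grows by at most one when $v$ does. So it equals $t+u$ for some $v\le CBa$, and we ask that set.
\qedbox\end{proof}

Next we show that with free thresholds almost every question can be made to give almost a full bit. For a vector $y$ we write $y(I)=\sum_{i\in I}y(i)$.

\begin{lemma}\label{split}
Let $L$ be a positive integer, $M<2^L$, and let $\mathcal S$ be a nonempty subset of $\{0,\dots,2^L-1\}^M$. An unknown $y\in\mathcal S$ can be identified by $\log|\mathcal S|+O(L\sqrt{\log|\mathcal S|})$ questions of the form ``is $y(I)\ge t$?'', where $I\subseteq[M]$.
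\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of vectors consistent with the answers so far, and suppose $h=\log|\mathcal T|\ge1$. Let $y_0,y_1,\dots$ be independent uniform elements of $\mathcal T$ and
\[
\tau=\min_I\max_t\Pr(y_0(I)=t).
\]
For the minimizing $I$, the probability of $y_0(I)\ge t$ falls from 1 to 0 in steps of at most $\tau$. So there is a question after which at most $\frac{1+\tau}2|\mathcal T|$ vectors remain, whatever the answer. We always ask such a question. To estimate $\tau$, let $I$ be a uniform random subset of $[M]$. For every $\ell\ge1$,
\begin{equation}\label{moment}
\tau^{\ell+1}\le\Pr\bigl(y_0(I)=y_1(I)=\dots=y_\ell(I)\bigr).
\end{equation}
Two distinct vectors have the same sum on $I$ with probability at most $1/2$. Hence $\ell=1$ gives $\tau^2\le3/4$, and every question decreases $h$ by at least $1/11$.

We claim that also $\tau\le6L/\sqrt h$. We may suppose $h\ge4L^2$. Let $d=\lfloor h/(4L^2)\rfloor$. Then $d\ge h/(8L^2)$, and $d\le M<2^L$ as $h\le LM$. Let $A$ be the $L\times M$ matrix with rows $y_i-y_0$ for $1\le i\le L$, and denote its columns by $A_v$. Call $A$ \emph{rich} if it has $d$ disjoint sets of $L$ linearly independent columns.

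If $A$ is not rich, let $J$ be the union of a maximal collection of disjoint sets of this kind. Then $|J|\le(d-1)L$, and the columns outside $J$ have rank less than $L$. So for some $1\le i\le L$, the restriction of $y_i$ to $[M]\setminus J$ lies in the affine hull of the restrictions of $y_0,\dots,y_{i-1}$. The points of this hull are determined by a fixed set of fewer than $L$ coordinates. Given $J$, $i$ and $y_0,\dots,y_{i-1}$, there are therefore at most $2^{L(|J|+L)}\le2^{dL^2}$ such vectors $y_i$. There are at most $2^{dL^2}$ choices for each of $J$ and $i$. Thus $A$ fails to be rich with probability at most $2^{3dL^2-h}\le2^{-dL^2}\le d^{-L/2}$.

For a fixed rich $A$ we use an inequality of Hal\'asz type, see Ferber, Jain, and Zhao \cite[Theorem 1.11]{fjz}. We include the short proof of the version we need:
\begin{align*}
\Pr\Bigl(\sum_{v\in I}A_v=0\Bigr)&\le\int_{[0,1]^L}\prod_{v=1}^M|\cos\pi\langle A_v,z\rangle|\,dz\\
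&\le\left(\int_0^1|\cos\pi z|^d\,dz\right)^L\le d^{-L/2}.
\end{align*}
The first step is Fourier inversion. In the second we keep only the $d$ disjoint bases, apply H\"older's inequality to the corresponding $d$ factors, and use that a nonsingular integer matrix preserves the uniform measure on the torus. The third follows from $\cos\pi z\le e^{-\pi^2z^2/2}$ for $|z|\le1/2$.

Now (\ref{moment}) with $\ell=L$ gives $\tau^{L+1}\le2d^{-L/2}\le(2/\sqrt d)^{L+1}$, and the claim follows. So a question decreases $h$ by at least $1-\log(1+\tau)\ge1-9L/\sqrt h$. If $h_1,\dots,h_N$ are the values of $h$ at which questions are asked, then
\[
N\le\log|\mathcal S|+\sum_{i=1}^N\frac{9L}{\sqrt{h_i}}.
\]
The $h_i$ lie in $[1,\log|\mathcal S|]$ and are at least $1/11$ apart, so the sum is $O(L\sqrt{\log|\mathcal S|})$.
\qedbox\end{proof}

\begin{proof}[of Theorem \ref{upper}]
The assumptions imply
\begin{equation}\label{rho}
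\frac12\le a\rho\le K,\qquad1-\rho\ge\frac1{2K},\qquad1\le a\log\frac1{1-\rho}=O_K(1),\qquad b\log\frac1\rho\ge1 .
\end{equation}
The algorithm records some elements as defective or good, and calls the others unclassified. Let $u$ and $v$ be the current numbers of recorded defectives and good elements. We stop as soon as $u=m$. Until then the unclassified elements include at least $m-u$ defectives.

We give the value $\log\frac1\rho$ to each recorded defective and $\log\frac1{1-\rho}$ to each recorded good element. The \emph{loss} of a step is the number of its questions minus the value of the elements it records. At the end $u=m$ and $v\le n-k$, so we have to show that the total loss is $O_K(\eta(m))$. Let $C=2(K+2)$, and let $B_0$ be a sufficiently large integer depending only on $K$. The algorithm has three parts.

\smallskip
\emph{Part 1.} While $u<CB_0$, we ask $a$ unclassified elements. (If fewer are left, we ask all of them, and the answer is {\sc yes}.) After a {\sc no} we record $a$ good elements, and the loss is at most 0 by (\ref{rho}). After a {\sc yes} we find and record one defective by binary search, with loss at most $2+\log(a\rho)$. The total loss of this part is $O_K(1)$.

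\smallskip
\emph{Part 2.} This part lasts while $v<CB_0a$. Suppose first that $\rho\le1/2$. Let $2^s$ be the largest power of two not exceeding $1/(2\rho)$, so $a/(4K)\le2^s\le a$. We proceed as in Part 1, but with questions of size $2^s$. A {\sc yes} leads to a defective in $1+s\le\log\frac1\rho$ questions, so its loss is at most 0. A {\sc no} has loss at most 1 and occurs $O_K(1)$ times.

If $\rho>1/2$, then $a<2K$, and we ask $\min(b,m-u)$ unclassified elements. After a {\sc yes} they are all defective. The loss is then at most 0 by (\ref{rho}), unless the algorithm ends, in which case it is at most 1. After a {\sc no} we ask the elements one by one and record them. At least one is good, so this occurs $O_K(1)$ times, each time with loss at most $K+1$. In both cases the total loss of Part 2 is $O_K(1)$.

\smallskip
\emph{Part 3.} The rest of the algorithm consists of rounds. At the start of a round put
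\[
w=\min(u,v/a),\qquad B=\lfloor w/C\rfloor\ge B_0,\qquad T=\min(B,m-u).
\]
Let $P$ consist of $Ba$ unclassified elements, or all of them if fewer are left. By Lemma \ref{pad} we can test subsets of $P$ with any threshold up to $B$. Let $2^r$ be the largest power of two not exceeding $\max(1,a/B)$. We cut $P$ into a sequence of \emph{cells} of size $2^r$, where the last one may be smaller. There are at most $2B^2$ cells, however large $a$ is. The round has three steps.

\begin{enumerate}
\item By binary search we find the longest initial segment of cells whose union $P'$ contains fewer than $T$ defectives, and then the number $j$ of defectives in $P'$. This takes $O(\log B)$ questions.
\item We find the number of defectives in each cell of $P'$ by Lemma \ref{split}. Here $\mathcal S$ is the set of count vectors of the $j$-subsets of $P'$, so only thresholds between 1 and $j$ are needed. We have $L=O(\log B)$ and $\log|\mathcal S|=O(B\log B)$, so this takes $\log|\mathcal S|+O(\eta(B))$ questions.
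\item We locate the $j$ defectives of $P'$ one after the other by binary search in their cells, and record the rest of $P'$ as good. If $P'\ne P$, then the next cell contains at least $T-j$ defectives, and we locate $T-j$ of them in the same way. Since $2^r\le a$, each defective takes at most $r$ questions.
\end{enumerate}

Suppose the round records $d$ defectives and $z$ good elements, so $j\le d\le B$ and $|P'|=j+z$. We claim that
\begin{equation}\label{count}
|\mathcal S|\,2^{rd}\le\binom{d+z+3a}d .
\end{equation}
If $r=0$, the left side is $\binom{j+z}j$ and this is clear. If $r>0$, then $2^rB\le a$. The number $M$ of cells of $P'$ satisfies $2^rM\le d+z+a$, and $|\mathcal S|\le\binom{M+d}d$. Hence the left side is at most $(d+z+2a)^d/d!$, and (\ref{count}) follows from $d\le a$.

Put $z'=z+3a$ and $\Pi=\binom{d+z'}d\rho^d(1-\rho)^{z'}$. By (\ref{count}) and (\ref{rho}) the loss of the round is at most
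\begin{equation}\label{loss}
\log\Pi+O_K(\eta(B)),
\end{equation}
where the implied constant does not depend on $B_0$. As $\Pi=\Pr(\Bin(d+z',\rho)=d)\le1$ and $B\le m$, the last round loses $O_K(\eta(m))$.

Consider any other round. If $P'\ne P$, then $d=T<m-u$, so $d=B$. If $P'=P$, then $P$ has fewer than $m-u$ defectives, so it is not the set of all unclassified elements, and $d+z=|P|=Ba$. Let $\delta=1/(32K^2)$. We distinguish three cases.

Case 1. $d<\delta B$. Then $d+z=Ba$, so the mean of $\Bin(d+z',\rho)$ is at least $B/2\ge2d$. Chernoff's bound gives $\Pi\le e^{-B/16}$.

Case 2. $z<\delta Ba$. Then $d\ge B/2$, and $z'\le2\delta Ba$ provided $B_0\ge3/\delta$. For $\sigma=2\rho/(1+\rho)$ we have $\binom{d+z'}d\sigma^d(1-\sigma)^{z'}\le1$. Together with (\ref{rho}) this gives
\[
\Pi\le\left(\frac{1+\rho}2\right)^d(1+\rho)^{z'}\le\exp\left(-\frac B{8K}+2\delta KB\right)=e^{-B/(16K)} .
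\]

In Cases 1 and 2 the loss (\ref{loss}) is negative if $B_0$ is large enough.

Case 3. $d\ge\delta B$ and $z\ge\delta Ba$. The round loses $O_K(\eta(w))$ and increases $w$ by at least $\delta B\ge\delta w/(2C)$. Since $w$ never decreases and $w\le m$, the values of $\sqrt w$ in these rounds grow geometrically and add up to $O_K(\sqrt m)$. So these rounds lose $O_K(\eta(m))$ altogether, and the theorem is proved.
\qedbox\end{proof}

\section{The main theorem}\label{secmain}

We can now give the sharp form of (\ref{old}) for $m=k$.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that for all $0<\alpha<1$ and $1\le m\le k\le n$,
\[
g(n,k,\alpha,m)\le\frac na+m\log\frac1{2^{1/a}-1}+c\sqrt m\log^{3/2}(2m).
\]
If $k\le(1-2^{-1/a})n$, in particular if $n\ge2ak$, then
\[
g(n,k,\alpha,k)\ge g^*(n,k,\alpha)\ge\frac na+k\log\frac1{2^{1/a}-1}-5\log k-6 .
\]
\end{theorem}

\begin{proof}
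The lower bound is Theorem \ref{lower}. If $\alpha>1/2$, then $a=1$, and the upper bound follows by asking all singletons. If $\alpha\le1/2$, then $b=1$ and $ap\le1$, so Theorem \ref{upper} applies with $\rho=p$ and $K=2$. Its main term is
\[
m\log\frac1p+\frac{n-k}a=m\log\frac1{2^{1/a}-1}+\frac{n-k+m}a ,
\]
and $m\le k$.
\qedbox\end{proof}

This determines asymptotically how small the term $c_2(k)$ in (\ref{old}) can be made.

\begin{corollary}
The smallest $c_2(k)$ for which $g(n,k,\alpha,m)\le n/a+m\log a+c_2(k)$ holds for all $n$, $\alpha$ and $m$ satisfies
\[
k\log\log e-5\log k-6\le c_2(k)\le k\log\log e+O(\eta(k)),
\]
where $\log\log e=0.5287\ldots$
\end{corollary}

\begin{proof}
We have $a(2^{1/a}-1)\ge\ln2$, which gives the upper bound. For the lower bound take $m=k$ and $n\ge2ak$, and let $a\to\infty$. Then $a(2^{1/a}-1)\to\ln2$.
\qedbox\end{proof}

\section{The case of a fixed $\alpha$}\label{secfixed}

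If the constant in the upper bound may depend on $\alpha$, then the condition $k\le pn$ can be removed.

\begin{theorem}\label{fixed}
Let $1\le k<n$ and $F=\min_{p\le\rho\le p'}\Phi(\rho)$. Then
\[
F-5\log k-6\le g^*(n,k,\alpha)\le g(n,k,\alpha,k)\le F+O_\alpha(\eta(k)).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper} with $K=\max(2,a,b)$. For $k\le pn$ the lower bound follows from Theorem \ref{lower}.

Let $pn\le k\le p'n$. As in Claim \ref{end}, $\Pr(\Bin(n,k/n)=k)\ge1/(6k)$. Hence $g^*(n,k,\alpha)\ge\log\binom nk\ge\Phi(k/n)-\log(6k)$.

Finally let $k>p'n$. We exchange the roles of good and defective elements. The answer to $Q$ is {\sc no} exactly when $Q$ has more than $(1-\alpha)|Q|$ good elements. Choose $1-\alpha<\alpha'<1$ so close to $1-\alpha$ that $\lfloor1/\alpha'\rfloor=b$ and, for every nonempty $Q\subseteq[n]$, this condition is equivalent to having at least $\alpha'|Q|$ good elements. Then $g^*(n,k,\alpha)=g^*(n,n-k,\alpha')$. Since $1\le n-k\le(1-2^{-1/b})n$, Theorem \ref{lower} shows that this is at least $\Phi(p')-5\log(n-k)-6$. Here $n-k\le k$, because $p'\ge1/2$.
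\qedbox\end{proof}

The function $\Phi$ is strictly convex, with minimum $nH(k/n)$ at $\rho=k/n$. So $F$ is its value at the point of $[p,p']$ nearest to $k/n$, and we obtain the following.

\begin{corollary}\label{limit}
Let $\alpha$ be fixed, $n\to\infty$ and $k/n\to\kappa\in(0,1)$. Then both $g(n,k,\alpha,k)/n$ and $g^*(n,k,\alpha)/n$ tend to
\[
\begin{cases}
\frac1a+\kappa\log\frac1{2^{1/a}-1}&\mbox{if }\kappa\le p,\\[2pt]
H(\kappa)&\mbox{if }p\le\kappa\le p',\\[2pt]
\frac1b+(1-\kappa)\log\frac1{2^{1/b}-1}&\mbox{if }\kappa\ge p'.
\end{cases}
\]
The limit equals $H(\kappa)$ if and only if $p\le\kappa\le p'$.
\end{corollary}

For $\alpha\le1/2$ the interval $[p,p']$ is $[1-2^{-1/a},1/2]$, and for $\alpha>1/2$ it is $[1/2,2^{-1/b}]$. The limit is 1, that is, asking singletons is asymptotically optimal, exactly when $\alpha\le1/2\le\kappa$ or $\kappa\le1/2<\alpha$.

In \cite[Section 5]{gkpw} it is suggested that decreasing $\alpha$ makes the search faster for every $m$. This fails already when two fifths of the elements are defective.

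\begin{corollary}
Let $k=2n/5$, where $n$ is a multiple of 5 and $n\to\infty$. Then $g(n,k,1/2,k)=(H(2/5)+o(1))n$, where $H(2/5)<0.971$. On the other hand, $g(n,k,\alpha,k)\ge n-O(\log n)$ both for $\alpha\le1/n$ and for $\alpha>1/2$. In particular, $g$ is not monotone in $\alpha$.
\end{corollary}

\begin{proof}
For $\alpha=1/2$ we have $p=1-2^{-1/2}<2/5<p'$, so Corollary \ref{limit} applies. For $\alpha>1/2$ we use Theorem \ref{lower}. For $\alpha\le1/n$ all questions are classical tests. Hu, Hwang, and Wang \cite{hhw} proved that $n-1$ classical tests are needed to identify exactly $k$ defectives whenever $k<n\le5k/2$.
\qedbox\end{proof}

\section{Open problems}

The error terms in Theorem \ref{main} are of order $\log k$ from below and $\sqrt k\log^{3/2}k$ from above. We do not know the true order. The factor $\sqrt k$ comes from Lemma \ref{split}, where each question is chosen greedily. That lemma gives no efficient way of finding the questions either, and it would be good to match the leading constant with a polynomial time algorithm.

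It is conjectured in \cite{gkpw} that knowing the exact number of defectives does not help. In the ranges covered by Theorems \ref{main} and \ref{fixed} we have $g(n,k,\alpha,k)-g^*(n,k,\alpha)=O(\eta(k))$, but our methods do not give equality.

For $m<k$ the upper bound of Theorem \ref{main} still holds, but we have no matching lower bound. What is the limit of $g(n,k,\alpha,m)/n$, if it exists, when $\alpha$ is fixed and $m/n<k/n$ tend to different positive constants?

Finally, let $k/n\to2/5$. By Corollary \ref{limit} the information theoretic bound is asymptotically attained for every fixed $\alpha\le1/2$, however small, while it is not attained for $\alpha=1/n$ and $k=2n/5$. It would be interesting to describe the transition when $\alpha=\Theta(1/n)$.

\end{document}
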